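# Characterization of the extremal domain by a class of ratios based on a fixed number of extreme observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_{1,n}\le\dots\le Y_{n,n}$ be an ordered independent sample from an arbitrary distribution function $G$, and fix integers $\ell\ge0$ and $k\ge\ell+2$. We consider continuous location and scale invariant statistics of $Y_{n-k,n},\dots,Y_{n-\ell,n}$. We assume that the statistic is minimal only when the excesses over $Y_{n-k,n}$ are equal, that it is maximal only when a single excess is nonzero, and that it is smooth and monotone near its minimum. Such a statistic has a nondegenerate limit law if and only if $G$ lies in an extremal domain of attraction, and the limit determines the index. This applies to Lô's ratio $T_n(1,k,\ell)$, to the Hasofer–Wang and Gini statistics, and to ratios of power means of distinct positive orders.

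An example shows that the two uniqueness assumptions cannot both be removed. A continuous finite-to-one function of $T_n(1,k,\ell)$ has, for every $n>k$, the same law under the exponential distribution as under a distribution attracted to no extremal law.

*Keywords:* order statistics, domain of attraction, characterization, Hasofer–Wang test, Tauberian theorem.

## 1. Introduction

Lô [9, 10] described the extremal domain of attraction by the convergence of a vector of statistics, and studied the joint limit laws of its coordinates. The main coordinate is a ratio $T_n(1,k,\ell)$ of empirical moments of the excesses. It is accompanied by seven other statistics, and the ranks $k$ and $\ell$ grow like powers of $n$. We ask how much of this is needed when convergence in distribution is used.

Earlier converse theorems are of two kinds. With $k\to\infty$, Mason [11] characterized the Fréchet domain by the consistency of Hill's estimator, and Ghosh and Resnick [4] treated the mean excess plot. With fixed ranks, Smid and Stam [15], Kevei and Mason [8], and Ipsen, Maller and Resnick [7] deduced regular variation from a limit law for the quotient of two ordered points. These quotients are not location invariant, and their nondegenerate limits correspond to the Fréchet domain only.

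Location and scale invariant statistics underlie the tests of Hasofer and Wang [6], Segers and Teugels [14], and Neves and Fraga Alves [12]. In these works the limit law is derived from the attraction hypothesis. We know of no published converse for the Hasofer–Wang statistic with an arbitrary fixed rank. The difficulty is that such a statistic reduces several ratios of spacings to one number, so its law does not directly give the law of any of them.

Our method is to pass to limits of the rescaled quantile function. Each limit solves a nonlinear integral equation, which forces it to be smooth. The two ends of the limit law then yield differential equations, one for bounded and one for unbounded tails. The ergodic theorem shows that one of the two always applies.

We refer to [5] for extreme value theory. Let $D_\xi$ be the domain of attraction of $\exp(-(1+\xi x)^{-1/\xi})$, so that $D_0$ is the Gumbel domain, and let $\Gamma=\bigcup_{\xi\in\mathbb R}D_\xi$. For a distribution function ($df$) $G$, put
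$$Q(u)=G^{-1}(1-u),\qquad s(u)=Q(u/2)-Q(u),\qquad Q_u(t)=\frac{Q(ut)-Q(u)}{s(u)}.$$
Put also $q_\xi(t)=(t^{-\xi}-1)/(2^\xi-1)$, with $q_0(t)=-\log_2t$.

**Theorem A** (de Haan; see [5, Theorem 1.1.6]). *$G\in D_\xi$ if and only if $s(u)>0$ for small $u$ and $Q_u(t)\to q_\xi(t)$ for all $t>0$ as $u\to0$.*

Now let $Y_1,Y_2,\dots$ be independent with $df$ $G$. They may be the observations themselves or, as in [10], their logarithms. Throughout, $\ell\ge0$ and $k$ are **fixed**, and $r=k-\ell\ge2$. The vector of excesses
$$Z_n=(Y_{n-\ell-i+1,n}-Y_{n-k,n})_{1\le i\le r}$$
lies in the cone $\mathcal C=\{z_1\ge\dots\ge z_r\ge0\}$. Let
$$m(z)=k^{-1}\{(\ell+1)z_1+z_2+\dots+z_r\}.$$
With powers taken coordinatewise, the statistics of [9, 10], in the integral form in which they are analysed there, are
$$T_n(2,k,\ell)=m(Z_n),\qquad A_n(1,k,\ell)=\tfrac12m(Z_n^2),\qquad T_n(1,k,\ell)=\frac{T_n(2,k,\ell)}{A_n(1,k,\ell)^{1/2}}.$$

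Write $\mathbf 1=(1,\dots,1)$ and $\mathbf e=(1,0,\dots,0)$. A *ratio* is a continuous function $S:\mathcal C\setminus\{0\}\to\mathbb R$ with $S(cz)=S(z)$ for $c>0$. To cover ties, we set $S(0)=S(\mathbf 1)$. A ratio is *admissible* if it satisfies the following two conditions.

**(C1)** $S(\mathbf 1)<S(z)<S(\mathbf e)$ whenever $z$ is proportional to neither $\mathbf 1$ nor $\mathbf e$.

**(C2)** On some conic neighbourhood of $\mathbf 1$ in $\mathcal C\setminus\{0\}$, $S$ is the restriction of a $C^\infty$ function. For $z$ in this neighbourhood and not proportional to $\mathbf 1$, we have $S(z+c\mathbf 1)<S(z)$ for all $c>0$.

For $r=2$, an admissible ratio is a function of a single quotient of spacings. Our main concern is $r\ge3$.

Section 2 describes the limit laws. Section 3 proves that every admissible ratio characterizes $\Gamma$. This gives a fixed-rank, distributional counterpart of the conjecture in [9, §5.1] that two of the statistics suffice. The conjecture itself concerns growing ranks and is not treated here. Section 4 shows that the characterization fails if the two inequalities in (C1) are made weak.

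## 2. Description of the limiting laws

Put $\kappa=k!/\ell!$ and $\pi(dv)=\kappa v_1^\ell\,dv$ on $\{0<v_1<\dots<v_r\}$. Then $\pi\{v_r<t\}=t^k$. Let $V$ have the law $\pi$ restricted to $\{v_r<1\}$. For nonincreasing $q$ and bounded $\varphi$, write $q(v)=(q(v_i))_i$ and
$$K_q(t,\varphi)=\int_{v_r<t}\varphi\big(S(q(v)-q(t)\mathbf 1)\big)\,\pi(dv).$$
This quantity is unchanged by increasing affine transformations of the values of $q$.

We represent $Y_{n-j+1,n}$ as $Q(U_{j,n})$, where the $U_{j,n}$ are uniform order statistics. The vector $(U_{\ell+i,n}/U_{k+1,n})_{i\le r}$ is distributed as $V$ and is independent of $U_{k+1,n}$. Hence
$$\mathbb E\varphi(S(Z_n))=\mathbb E\big[U_{k+1,n}^{-k}K_Q(U_{k+1,n},\varphi)\big].\tag{2.1}$$

Suppose that $q$ is continuous and strictly decreasing, and that $H=q^{-1}$ is locally absolutely continuous. Put $f=-H'$, extended by zero beyond the upper endpoint, and
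$$P(y)=H(y_1)^\ell\prod_{i=1}^rf(y_i),\qquad J_x(\zeta)=H(x)^{-k}\int_0^\infty\rho^{r-1}P(x\mathbf 1+\rho\zeta)\,d\rho.$$
Let $\Sigma$ be either of the simplices $\mathcal C\cap\{\zeta_1=1\}$ and $\mathcal C\cap\{m(\zeta)=1\}$. The substitution $q(v)=x\mathbf 1+\rho\zeta$ gives
$$H(x)^{-k}K_q(H(x),\varphi)=c_\Sigma\int_\Sigma\varphi(S(\zeta))J_x(\zeta)\,d\zeta,\tag{2.2}$$
where $c_\Sigma>0$ depends on neither $q$ nor $x$. Thus $c_\Sigma J_x$ is the density of the direction of the excesses over the threshold $x$.

Let $\nu_\xi$ be the law of $S(q_\xi(V))$. Part 1 of the next theorem is classical. For the Greenwood statistic, the laws $\nu_\xi$ are known to be stochastically ordered [1].

**Theorem B.** *Let $S$ be a ratio.*

1. *If $G\in D_\xi$, then $Z_n/s(1/n)\to_dE^{-\xi}q_\xi(V)$, where $E$ is a gamma variable of shape $k+1$ independent of $V$. In particular, $S(Z_n)\to_d\nu_\xi$.*
2. *Under (C1), each $\nu_\xi$ has support $[S(\mathbf 1),S(\mathbf e)]$, and the laws $\nu_\xi$, $\xi\in\mathbb R$, are distinct.*

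*Proof.* The convergence in Theorem A is locally uniform by monotonicity, and $nU_{k+1,n}\to_dE$. This gives Part 1.

For Part 2, apply (2.2) with $H(y)=(1+\xi y)_+^{-1/\xi}$ and $x=0$, and denote the resulting function by $J^\xi$. It is positive on $\Sigma$, which gives the support. The substitution $t=H(\rho)$ yields
$$J^\xi(\mathbf e)=\int_0^1\Big(\frac{t^{-\xi}-1}{\xi}\Big)^{r-1}t^\ell\,dt,\qquad J^\xi(\mathbf 1)=\int_0^1\Big(\frac{1-t^{\xi}}{\xi}\Big)^{r-1}t^{k-1}\,dt.$$
The first integrand increases strictly with $\xi$, and the second decreases strictly.

Let $\xi<\xi'$. If $\xi<0$, then $\rho$ ranges over a bounded interval, so $J^\xi$ is finite and continuous at $\mathbf e$ on $\{\zeta_1=1\}$. By Fatou's lemma, $J^{\xi'}$ is lower semicontinuous there. Hence $J^\xi<J^{\xi'}$ near $\mathbf e$. If $\xi\ge0$, both functions are finite and continuous at $\mathbf 1$ by dominated convergence, so $J^\xi>J^{\xi'}$ near $\mathbf 1$.

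By (C1) and compactness, the sets
$$\Sigma\cap\{S>S(\mathbf e)-\varepsilon\}\quad\text{and}\quad\Sigma\cap\{S<S(\mathbf 1)+\varepsilon\}\tag{2.3}$$
have positive volume and shrink to the corresponding vertices as $\varepsilon\to0$. Integrating over the appropriate one gives $\nu_\xi\ne\nu_{\xi'}$. ∎

## 3. Characterization by one ratio with fixed ranks

### 3.1. Statements of the results

**Theorem 1.** *Let $\ell\ge0$ and $k\ge\ell+2$ be fixed, let $S$ be admissible, and let $G$ be any $df$.*

* *(a) $S(Z_n)$ has a nondegenerate limit law if and only if $G\in\Gamma$.*
* *(b) $S(Z_n)\to_d\nu_\xi$ if and only if $G\in D_\xi$.*
* *(c) Any limit law other than the $\nu_\xi$ is the point mass at $S(\mathbf 1)$ or at $S(\mathbf e)$.*

**Example 1.** For $0<p<p'$, the ratio $m(z^{p'})^{1/p'}/m(z^p)^{1/p}$ is admissible. The lower bound in (C1) is Jensen's inequality. For the upper bound, take $z_1=1$ and use $m(z^{p'})\le m(z^p)$ and $m(z^p)\ge(\ell+1)/k$, the latter being strict unless $z=\mathbf e$. The logarithmic derivative in the direction $\mathbf 1$ is
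$$m(z^{p'-1})/m(z^{p'})-m(z^{p-1})/m(z^p).$$
For nonconstant positive $z$, this is negative by strict log-convexity of $p\mapsto m(z^p)$, which gives (C2).

The statistic $T_n(1,k,\ell)$ is a continuous strictly monotone function of this ratio with $(p,p')=(1,2)$. For $\ell=0$, so are the Greenwood and Hasofer–Wang statistics.

**Example 2.** Put $d_i=z_i-z_{i+1}$, with $z_{r+1}=0$. The ratio $\sum a_id_i/\sum b_id_i$ is admissible if all $b_i>0$ and $a_i/b_i$ decreases strictly. Indeed, it is a weighted mean of the $a_i/b_i$, and adding $c\mathbf 1$ increases only the last weight. This covers the Gini index of the excesses. It also covers $z_1/m(z)$, which is the statistic $T_n(3)$ of [10] without its deterministic factor.

**Corollary 1.** *The Hasofer–Wang statistic of any fixed number $k+1\ge3$ of largest observations converges to its null law if and only if $G\in D_0$.*

**Corollary 2.** *Let $X_i\ge1$ be independent with $df$ $F$, let $Y_i=\log X_i$, and fix $\ell\ge0$ and $k\ge\ell+2$. Then $F\in\Gamma$ if and only if $T_n(1,k,\ell)$ has a nondegenerate limit law and $T_n(2,k,\ell)$ has a limit law on $\mathbb R$.*

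**Remark 1.** In (b), it is enough that $\mathbb P(S(Z_n)\le c)\to\nu_\xi((-\infty,c])$ for all $c$ within some $\varepsilon>0$ of the two ends of the range of $S$. To see this, take $\varepsilon$ small and apply the theorem to $\gamma\circ S$, where $\gamma$ is continuous, has slope one within $\varepsilon/2$ of the ends, and is constant in between.

### 3.2. Proofs

By Theorem B, it suffices to prove that $G\in\Gamma$ under the assumption
$$S(Z_n)\to_d\nu,\qquad\nu\notin\{\delta_{S(\mathbf 1)},\delta_{S(\mathbf e)}\}.$$
We do so through the statements (S1.3)–(S6.3). The letter $C$ denotes constants that may change from line to line. The first statement is a Tauberian reduction of the kind used in [7, 8].

**(S1.3)** *For bounded continuous $\varphi$ and $0\le a<b<\infty$,*
$$\int_a^bK_{Q(u\,\cdot)}(t,\varphi)\,dt\longrightarrow\nu(\varphi)\int_a^bt^k\,dt\qquad(u\to0).\tag{3.1}$$

*Proof.* We may assume $\varphi\ge1$. Since $nU_{k+1,n}\to E$ in total variation, (2.1) gives
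$$\int_0^1K_Q(t,\varphi)e^{-nt}\,dt\sim k!\,\nu(\varphi)\,n^{-k-1}.$$
By monotonicity, this holds for real $n\to\infty$. Karamata's Tauberian theorem [2, Theorem 1.7.1′] turns it into
$$\int_0^uK_Q(t,\varphi)\,dt\sim\nu(\varphi)u^{k+1}/(k+1)\qquad(u\to0).$$
It remains to note that $K_{Q(u\,\cdot)}(t,\varphi)=u^{-k}K_Q(ut,\varphi)$. ∎

**(S2.3)** *Let $0<a<b<c$. For small $u$, the increments $Q(au)-Q(bu)$ and $Q(bu)-Q(cu)$ are positive, and their quotient is bounded away from $0$ and $\infty$.*

*Proof.* We first show that, for small $u$,
$$Q(au)-Q(cu)\le C\{Q(bu)-Q(cu)\}.\tag{3.2}$$
Otherwise there are $u_n\to0$ such that
$$p_n(t)=\frac{Q(tu_n)-Q(cu_n)}{Q(au_n)-Q(cu_n)}$$
is defined and $p_n(b)\to0$. By Helly's theorem, we may assume that $p_n\to p$ pointwise, with infinite values allowed. Let $\alpha=\inf\{p=0\}\in[a,b]$. Then $p>0$ on $(0,\alpha)$ and $p=0$ on $(\alpha,c]$.

Fix $t\in(\alpha,c)$, and split $K_{p_n}(t,\varphi)$ according to the number $j$ of coordinates of $v$ that exceed $\alpha$. The part with $j=r$ is at most $C(t-\alpha)^r$ in absolute value. If $j<r$, then $\lim p_n(v_1)>0$, and
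$$\frac{p_n(v)-p_n(t)\mathbf 1}{p_n(v_1)}-\frac{(p_n(v_1),\dots,p_n(v_{r-j}),0,\dots,0)}{p_n(v_1)}\longrightarrow0.$$
Since $\varphi\circ S$ is uniformly continuous on $\mathcal C\cap\{1/2\le z_1\le1\}$, this part equals $b_{n,j}(t-\alpha)^j+o(1)$. Here $b_{n,j}$ is bounded and does not depend on $t$, and the error is bounded. For $j=r-1$, the second vector above is $\mathbf e$, so
$$b_{n,r-1}\to\binom k{r-1}\alpha^{\ell+1}\varphi(S(\mathbf e)).$$

Pass to a subsequence along which $b_{n,j}\to b_j$ for all $j$. Applying (3.1) on all subintervals of $(\alpha,c)$, we get
$$\Big|\nu(\varphi)t^k-\sum_{j<r}b_j(t-\alpha)^j\Big|\le C(t-\alpha)^r,\qquad\alpha<t<c.$$
Comparing the coefficients of $(t-\alpha)^{r-1}$ gives $\nu(\varphi)=\varphi(S(\mathbf e))$ for all $\varphi$. This is excluded, so (3.2) holds.

Next, suppose that $Q(bu)=Q(cu)$ for some sufficiently small $u$. By (3.2) with $a=b^2/c$, the same equality holds at $bu/c$. By iteration, $Q$ is constant near $0$. Then $\mathbb P(Z_n=0)\to1$ and $\nu=\delta_{S(\mathbf 1)}$, which is excluded. As $b<c$ are arbitrary, both increments are eventually positive.

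Finally, suppose that $p_n(b)\to1$ along some $u_n\to0$, and again take a pointwise limit $p$. Applying (3.2) to $a'<a<b$ shows that $p=1$ on $(0,b]$. Put $\beta=\sup\{p=1\}\le c$. For $v_r<\beta<t$, the direction of $p_n(v)-p_n(t)\mathbf 1$ tends to that of $\mathbf 1$. For $\varphi\ge0$, Fatou's lemma and (3.1) therefore give
$$\nu(\varphi)\int_\beta^{\beta+h}t^k\,dt\ge h\beta^k\varphi(S(\mathbf 1)).$$
Dividing by $h$ and letting $h\to0$, we obtain $\nu\ge\delta_{S(\mathbf 1)}$, which is again excluded. ∎

Let $\mathcal K$ be the set of pointwise limits of $Q_{u_n}$ along sequences $u_n\to0$. By (S2.3) and Helly's theorem, every such sequence has a convergent subsequence. Every $q\in\mathcal K$ is finite and strictly decreasing on $(0,\infty)$, with $q(1)=0$ and $q(1/2)=1$. The set $\mathcal K$ is invariant under the maps
$$\tau_\lambda q(t)=\frac{q(\lambda t)-q(\lambda)}{s_q(\lambda)},\qquad s_q(\lambda)=q(\lambda/2)-q(\lambda),\qquad\lambda>0.$$

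We need a test function concentrated near $\mathbf 1$. Choose $\delta>0$ so small that $\{z\ne0:S(z)\le S(\mathbf 1)+\delta\}$ lies in the interior of the neighbourhood in (C2) and in $\{z_r>z_1/2\}$. Let $\varphi_0$ be bounded and smooth, strictly decreasing up to $S(\mathbf 1)+\delta$, and zero afterwards.

Extend $\Phi=\varphi_0\circ S$ by zero to $\mathcal W=\{z\in\mathbb R^r:z_1\ge\dots\ge z_r\}$. Then $\Phi$ is smooth on $\mathcal W\setminus\{0\}$ and homogeneous of degree zero. Hence, if $D$ denotes differentiation in the direction $\mathbf 1$,
$$|D^j\Phi(z)|\le C_j|z|^{-j},\qquad j\ge0.\tag{3.3}$$

**(S3.3)** *Every $q\in\mathcal K$ is continuous, and $\mathcal K$ is compact for locally uniform convergence. Let $H=q^{-1}$ on $I=q((0,\infty))$, and let $\mu=-dH$. For $x\in I$ and bounded Borel $\varphi$,*
$$\kappa\int_{y_1>\dots>y_r>x}\varphi(S(y-x\mathbf 1))H(y_1)^\ell\,\mu(dy_1)\cdots\mu(dy_r)=\nu(\varphi)H(x)^k.\tag{3.4}$$
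*Moreover, $\nu(\varphi_0)>0$.*

*Proof.* For continuous $\varphi$, dominated convergence and (3.1) give $K_q(t,\varphi)=\nu(\varphi)t^k$ for almost every $t$. Taking one-sided limits, we get the same identity for every $t$, with $q(t)$ replaced by either $q(t-)$ or $q(t+)$.

If $q(t-)>q(t+)$, then (C2) gives
$$\Phi(q(v)-q(t+)\mathbf 1)\ge\Phi(q(v)-q(t-)\mathbf 1).$$
When all the $v_i$ are close to a continuity point $t'<t$ of $q$, the right side is positive and the inequality is strict. This contradicts the equality of the two integrals, so $q$ is continuous. The same configurations show that $\nu(\varphi_0)>0$.

The substitution $y=q(v)$ gives (3.4) for continuous $\varphi$, and hence for Borel $\varphi$. Pointwise convergence of monotone functions to a continuous limit is locally uniform. Given $q^{(j)}\in\mathcal K$, we can thus choose $u_j<1/j$ with $|Q_{u_j}-q^{(j)}|<1/j$ on $[1/j,j]$. Extracting a convergent subsequence of $Q_{u_j}$ proves compactness. ∎

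**(S4.3)** *For $q\in\mathcal K$, we have $H\in C^3(I)$ and*
$$|H^{(j)}(x)|\le C\,H(x)\,s_q(H(x))^{-j},\qquad j=1,2,3,\tag{3.5}$$
*where $C$ depends on neither $q$ nor $x$.*

*Proof.* The inverse of $\tau_\lambda q$ is $x\mapsto\lambda^{-1}H(q(\lambda)+s_q(\lambda)x)$. It is therefore enough to prove smoothness near $x=0$, with bounds uniform over $\mathcal K$.

*A Lipschitz bound.* Put $p(h)=\mu((0,h])\le1$ and $L(h)=\sup_{h'\ge h}p(h')/h'<\infty$. By (3.3), for $y_1>\dots>y_r>0$,
$$|\Phi(y)-\Phi(y-h\mathbf 1)|\le C\min(1,h/y_1).$$
Take $\varphi=\varphi_0$, and subtract (3.4) at $x=h\le1$ from (3.4) at $x=0$. Since $r\ge2$, we obtain
$$p(h)\le1-H(h)^k\le C\int_0^\infty\min(1,h/y)\,p(y)\,\mu(dy).$$
The integrand is at most $hL(h)$ everywhere, and at most $h/\eta$ for $y>\eta$. Thus, for $0<\eta\le1$,
$$p(h)/h\le C\{p(\eta)L(h)+1/\eta\}.$$
With $C\ge1$, this also holds for $h>1$.

By compactness of $\mathcal K$, a single $\eta$ satisfies $Cp(\eta)\le1/2$ for all $q$. As $L$ is nonincreasing, taking suprema gives $L(h)\le L(h)/2+C/\eta$. Hence $p(h)\le2Ch/\eta$.

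We apply this bound to every $\tau_\lambda q$. It follows that $H$ is locally Lipschitz. By compactness, there is also an interval $I_0=(-\eta_0,\eta_0)$, independent of $q$, on which $1/2\le H\le2$ and $f=-H'\le C$.

*Higher derivatives.* Suppose that $f$ is uniformly bounded in the Hölder space $C^\beta(I_0)$, where $\beta\in\{0,\,0.7,\,1.4\}$ and $\beta=0$ means $L^\infty$. Equation (3.4) reads
$$\nu(\varphi_0)H(x)^k=\kappa\int_{\mathcal W}\Phi(y-x\mathbf 1)P(y)\,dy.$$
Let $\chi$ be a smooth cutoff supported in $I_0^r$ and equal to one on $(I_0/2)^r$. For $x\in I_0/4$, the contribution of $(1-\chi)P$ has uniformly bounded derivatives of each order. This follows from (3.3), because $|y-x\mathbf 1|\ge\eta_0/4$ there and $\kappa\int_{\mathcal W\cap\{y_r>-\eta_0\}}P\le2^k$.

The remaining contribution is the bounded continuous function
$$\Psi(x)=\int_{\mathcal W}\Phi(z)\,(\chi P)(z+x\mathbf 1)\,dz.$$
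Let $\Delta_h$ denote a difference of step $h$, taken along $\mathbf 1$ for functions on $\mathbb R^r$. Since $\mathcal W$ is invariant under these translations,
$$\Delta_h^4\Psi(x)=\int_{\mathcal W}\Delta_{-h}^2\Phi(z)\,\Delta_h^2(\chi P)(z+x\mathbf 1)\,dz.$$
The second factor is $O(h^\beta)$ and has bounded support. The first is $O(\min(1,h^2/|z|^2))$. As $r\ge2$, its absolute integral over a bounded set is $O(h^2\log(1/h))=O(h^{1.7})$. Therefore $|\Delta_h^4\Psi|\le Ch^{\beta+1.7}$.

We use the following standard fact [3, Chapters 2 and 6]. If a bounded continuous function on an interval has fourth differences $O(h^\sigma)$, with $\sigma\in(0,4)$ not an integer, then it belongs to $C^\sigma$, with norm controlled by these bounds. So $H^k$, and hence $H$, is uniformly bounded in $C^{\beta+1.7}(I_0/4)$. Thus $f$ is uniformly bounded in $C^{\beta+0.7}(I_0/4)$.

Three applications of this step, on shrinking intervals, bound $f$ in $C^{2.1}(I_0/64)$. ∎

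We can now use the two ends of $\nu$. By (2.2) and (3.4), the integral of $J_x$ over each of the sets (2.3) is independent of $x$. This has the following consequence.

**Lemma 1.** *Let $\zeta_0\in\Sigma$ be $\mathbf 1$ or $\mathbf e$. If every $J_x$ is finite and continuous at $\zeta_0$, then $A=J_x(\zeta_0)$ does not depend on $x$. Suppose in addition that*
$$J_x(\zeta)=A+B(x)g(\zeta)+o(g(\zeta))\qquad(\zeta\to\zeta_0\text{ in }\Sigma),$$
*where $g$ is continuous and positive off $\zeta_0$. Then $B$ is constant.*

*Proof.* The integral of $J_x-J_{x'}$ vanishes over the set in (2.3) that shrinks to $\zeta_0$. For the first claim, divide by the volume of this set and let $\varepsilon\to0$. For the second, divide instead by the integral of $g$ over it. ∎

**(S5.3)** *If $q\in\mathcal K$ and $N^{-1}\log_2s_q(2^{-N})$ has a finite limit, then $q=q_\xi$ for some $\xi$.*

*Proof.* It suffices to show that $f=cH^{1+\xi}$ for some constants $c>0$ and $\xi$. Then $q'(t)=-t^{-1-\xi}/c$, and the normalization gives $q=q_\xi$. Put $x_+=\sup I$.

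*Case 1: $x_+<\infty$.* We expand at $\mathbf e$ on $\{\zeta_1=1\}$. Put $g=\zeta_2+\dots+\zeta_r$ and
$$M_j(x)=\int_x^{x_+}(y-x)^jH(y)^\ell f(y)\,dy.$$
Uniformly in $0<\rho<x_+-x$,
$$\prod_{i\ge2}f(x+\rho\zeta_i)=f(x)^{r-1}+\rho f(x)^{r-2}f'(x)g+O(g^2).$$
Lemma 1 gives constants $A$ and $B$ with
$$f^{r-1}M_{r-1}=AH^k,\qquad f^{r-2}f'M_r=BH^k.$$
Since $f\not\equiv0$, we have $A>0$, and hence $f>0$ on $I$. Dividing the two equations and using $M_r'=-rM_{r-1}$, we get $f=cM_r^\beta$ for some $\beta$.

The first equation now becomes $M_r^{r\beta}M_r'=c_1H^kH'$, with $c_1>0$. Both $M_r$ and $H$ vanish at $x_+$, so
$$\int_0^{M_r(x)}t^{r\beta}\,dt=\frac{c_1H(x)^{k+1}}{k+1}.$$
Thus $r\beta>-1$, and $M_r$ is proportional to a power of $H$. The same is then true of $f$.

*Case 2: $x_+=\infty$.* Let $\xi_0$ be the limit in the statement. Since $q(2^{-N})=\sum_{j<N}s_q(2^{-j})\to\infty$, we have $\xi_0\ge0$. By compactness of $\mathcal K$, the function $s_q$ varies by a bounded factor on each dyadic interval. Hence, for small $t$,
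$$q(t)\le t^{-\xi_0-1/12},\qquad s_q(t)\ge t^{-\xi_0+1/12}.$$
With $y=q(t)$, (3.5) gives $y^j|H^{(j)}(y)|\le Ct^{1/2}$ for $0\le j\le3$. So, for some $b>0$,
$$H^{(j)}(y)=O(y^{-j-b})\qquad(y\to\infty),\quad0\le j\le3.\tag{3.6}$$

Consequently, the $\zeta$-derivatives of order at most two of $\rho^{r-1}P(x\mathbf 1+\rho\zeta)$ are $O(\rho^{-1-b})$ as $\rho\to\infty$, uniformly for $\zeta\in[1/2,2]^r$. Thus $J_x$ is $C^2$ near $\mathbf 1$, and we may differentiate under the integral.

Put $w=H^\ell f^r$. The first part of Lemma 1 gives
$$\int_x^\infty(y-x)^{r-1}w(y)\,dy=AH(x)^k,\qquad A>0.\tag{3.7}$$
Differentiating (3.7) once shows that $f>0$. Differentiating it $r$ times shows that $(H^k)^{(r)}$ is a nonzero multiple of $w$.

For the next term, write $\zeta=\mathbf 1+\theta$ with $m(\theta)=0$, so that $\sum_i\theta_i=-\ell\theta_1$.

*(i) Let $\ell\ge1$.* The derivative of $P$ at $y\mathbf 1$ in the direction $\theta$ is $\ell\theta_1w(y)(\log(H/f))'(y)$. Since $\theta$ is ordered and $m(\theta)=0$, we have $|\theta|\le C\theta_1$. Lemma 1 with $g=\theta_1$ gives
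$$\ell\int_x^\infty(y-x)^rw(y)(\log(H/f))'(y)\,dy=BH(x)^k.$$
The integral converges absolutely by (3.6). Differentiating $r+1$ times, we get $w(\log(H/f))'=\beta w'$ for a constant $\beta$. Hence
$$H^{1-\ell\beta}=cf^{1+r\beta}.$$
If $1+r\beta=0$, then $1-\ell\beta>0$ and $H$ is constant, which is impossible. So $f$ is proportional to a power of $H$.

*(ii) Let $\ell=0$.* Now $r=k$ and $w=f^k$. The first derivative of $P$ in the direction $\theta$ vanishes, and the second equals $|\theta|^2w(\log f)''$. Lemma 1 with $g=|\theta|^2$ gives
$$\tfrac12\int_x^\infty(y-x)^{k+1}w(y)(\log f)''(y)\,dy=BH(x)^k,$$
again with absolute convergence. Differentiating $k+2$ times, we get $w(\log f)''=\beta w''$. With $u=\log f$, this is
$$(1-k\beta)u''=k^2\beta(u')^2.$$
If $k\beta=1$, then $f$ is a positive constant, contrary to (3.6). Otherwise $u''=\gamma(u')^2$ for some $\gamma$, so $f^{-\gamma}u'$ is constant. This means that $f^{-\gamma}f'=cH'$. As $f$ and $H$ vanish at infinity,
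$$\int_0^{f(x)}t^{-\gamma}\,dt=cH(x).$$
Thus $\gamma<1$, and $f$ is proportional to a power of $H$. ∎

It remains to remove the hypothesis of (S5.3).

**(S6.3)** *$\mathcal K=\{q_\xi\}$ for some $\xi$.*

*Proof.* We use three facts about a continuous self-map of a nonempty compact metric space [16, Chapters 1 and 6]. It has an invariant probability measure. Under any such measure, the orbit averages of a continuous function converge almost everywhere. If the measure is unique, they converge everywhere.

Apply these to $\tau=\tau_{1/2}$ on $\mathcal K$ and to $\psi(q)=\log_2s_q(1/2)$. The orbit averages are
$$N^{-1}\sum_{j<N}\psi(\tau^jq)=N^{-1}\log_2s_q(2^{-N}).$$
By (S5.3), every invariant measure is carried by the functions $q_\xi$ that lie in $\mathcal K$. If $q_\xi\in\mathcal K$, then (3.4) gives $\nu=\nu_\xi$. By Theorem B, this happens for at most one $\xi$.

The invariant measure is therefore unique. So the averages converge at every $q\in\mathcal K$, and (S5.3) applies to all of $\mathcal K$. ∎

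By (S6.3), $Q_u\to q_\xi$ as $u\to0$, so $G\in D_\xi$ by Theorem A. This proves Theorem 1. Corollary 1 follows from Example 1.

*Proof of Corollary 2.* By Theorem 1, the condition on $T_n(1,k,\ell)$ means that $G\in D_\xi$ for some $\xi$. In that case $s$ is regularly varying, and by Theorem B, $T_n(2,k,\ell)/s(1/n)$ converges in law to a positive variable. So $T_n(2,k,\ell)$ has a limit law if and only if $s(u)\to d\in[0,\infty)$.

If $d>0$, then $\xi=0$ and $F^{-1}(1-u)=e^{Q(u)}$ is regularly varying with negative index, so $F$ is in a Fréchet domain. If $d=0$, then
$$\frac{e^{Q(ut)}-e^{Q(u)}}{e^{Q(u/2)}-e^{Q(u)}}\to q_\xi(t),$$
so $F\in D_\xi$.

Conversely, $F\in D_\xi$ implies $e^{Q(ut)-Q(u)}\to t^{-\max(\xi,0)}$ [5, §1.2]. Thus $s(u)$ converges. Taking logarithms for $\xi>0$, and linearizing the exponential in the last display for $\xi\le0$, we get $G\in D_{\min(\xi,0)}$. ∎

## 4. A function of $T_n(1,k,\ell)$ which does not characterize

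### 4.1. Statement of the result

Theorem 1 places almost no restriction on $S$ away from the two vertices. One might therefore expect it to hold for every nonconstant ratio. The following variant of von Mises' classical example shows that it does not. Put
$$1-G_*(x)=e^{-x}\big(1+\tfrac12\sin x\big),\qquad x\ge0.$$

**Theorem 2.** *Fix $\ell\ge0$ and $k\ge\ell+2$. Then $G_*$ is a $df$ outside $\Gamma$. There is a continuous function $g$ on the range of $T_n(1,k,\ell)$, made of finitely many strictly monotone pieces, with the following properties.*

* *(a) For every $n>k$, the statistic $g(T_n(1,k,\ell))$ is exactly uniform on $[0,1]$, both under $G_*$ and under the exponential law.*
* *(b) It is asymptotically uniform under every $G\in D_0$.*
* *(c) Up to an increasing homeomorphism of its range, it equals $S(Z_n)$ for a ratio $S$ that satisfies (C2) and $S(\mathbf 1)\le S\le S(\mathbf e)$.*

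**Remark 2.** The two inequalities in (C1) thus cannot both be made weak. We do not know whether one strict inequality suffices in Theorem 1.

### 4.2. Proofs

Sets that have the same prescribed probability under finitely many nonatomic laws exist by Lyapunov's convexity theorem; see also Neyman [13]. We need a nested family of such sets, formed by the sublevel sets of a continuous function.

**Lemma 2.** *Let $\mathcal V$ be a finite-dimensional subspace of $C[0,1]$. For all large $N$, there is a continuous $g_N:[0,1]\to[0,1]$ with $g_N(0)=0$ that maps each $[i/N,(i+1)/N]$ homeomorphically onto $[0,1]$ and satisfies*
$$\int_{\{g_N\le c\}}h=c\int_0^1h\qquad(h\in\mathcal V,\ 0\le c\le1).$$

*Proof.* Let $\mathbf h=(h_1,\dots,h_d)$ be an $L^2$-orthonormal basis of $\mathcal V$, extended continuously by constants outside $[0,1]$. For $0\le i<N$, put $(t_i,\sigma_i)=(i/N,1)$ if $i$ is even, and $(t_i,\sigma_i)=((i+1)/N,-1)$ if $i$ is odd. Define the $C^1$ map
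$$F_N(c,v)=\frac1N\sum_{i<N}\int_0^{c+\langle v,\mathbf h(t_i)\rangle}\mathbf h(t_i+\sigma_it/N)\,dt-c\int_0^1\mathbf h.$$
Uniform continuity and the convergence of Riemann sums give
$$F_N(c,v)\to v,\qquad\partial_vF_N\to\mathrm{Id},\qquad\partial_cF_N\to0,$$
uniformly for $0\le c\le1$ and $|v|\le1$.

For large $N$, the map $v\mapsto v-F_N(c,v)$ is therefore a contraction of the unit ball into its interior. So $F_N(c,\cdot)$ has a unique zero $v_N(c)$ in this ball. By the implicit function theorem, $v_N$ is $C^1$ and $v_N'\to0$ uniformly. Since $F_N(0,0)=F_N(1,0)=0$, we also have $v_N(0)=v_N(1)=0$.

Hence each $b_i(c)=c+\langle v_N(c),\mathbf h(t_i)\rangle$ is an increasing homeomorphism of $[0,1]$. Define $g_N(t_i+\sigma_ib_i(c)/N)=c$. The pieces agree at their common endpoints, and $F_N(c,v_N(c))=0$ is the required identity. ∎

*Proof of Theorem 2.* The density $e^{-x}\{1+(\sin x-\cos x)/2\}$ is positive, so $G_*$ is a $df$. Its quantile function is such that $Q(u)+\log u$ is a nonconstant $2\pi$-periodic function of $\log u$. For some $t\in(0,1)$, the quotient
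$$\frac{Q(ut)-Q(u)}{Q(ue^{-2\pi})-Q(u)}=\frac{Q(ut)-Q(u)}{2\pi}$$
is then periodic and nonconstant in $\log u$. By Theorem A, $G_*\notin\Gamma$.

Take $\Sigma=\mathcal C\cap\{m=1\}$. Given $Y_{n-k,n}=x$, the vector $Z_n/m(Z_n)$ has density $c_\Sigma J_x$. Under the exponential law, $P(x\mathbf 1+\rho\zeta)=e^{-kx-k\rho}$, so this density is uniform.

Under $G_*$, the same expression is multiplied by a trigonometric polynomial in $x$ of degree at most $k$, whose coefficients are bounded continuous functions of $\rho\zeta$. So all the $J_x$ lie in one subspace of $C(\Sigma)$ of dimension at most $2k+1$. The unconditional densities, being mixtures of these, lie in the same subspace for every $n$.

Put $R(\zeta)=m((\zeta-\mathbf 1)^2)^{1/2}$ on $\Sigma$, and extend $R$ to a ratio. Then
$$T_n(1,k,\ell)^2=2/(1+R(Z_n)^2).$$
Let $W$ be the $df$ of $R$ under the uniform law on $\Sigma$. It is a homeomorphism of $[0,R(\mathbf e)]$ onto $[0,1]$.

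Use polar coordinates about $\mathbf 1$ for the Euclidean norm $m(\theta^2)^{1/2}$ on $\{m(\theta)=0\}$. Under the uniform law, and given $R=t$, the point is $\mathbf 1+t\theta$, where $\theta$ is uniform on the ordered unit vectors with $t\theta_r\ge-1$. For $t<R(\mathbf e)$, this set of directions has positive measure, and its subset $\{t\theta_r=-1\}$ is null. As $t\to R(\mathbf e)$, the level set of $R$ shrinks to a vertex. The conditional law is therefore weakly continuous in $t$ on $[0,R(\mathbf e)]$.

Taking conditional expectations, we conclude that under $G_*$ the densities of $W(R(Z_n))$, $n>k$, all lie in one finite-dimensional subspace $\mathcal V$ of $C[0,1]$. Adjoin the constants to $\mathcal V$, and apply Lemma 2 with $N$ odd. The statistic $g_N(W(R(Z_n)))$ is a function of $T_n(1,k,\ell)$ of the required kind, and it satisfies (a). Part (b) follows from Theorem B, because $\nu_0$ is the law obtained under the exponential distribution.

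Finally, $g_N(0)=0$ and $g_N(1)=1$. Let $\gamma$ be the inverse of the restriction of $g_N$ to $[0,1/N]$, and put
$$S=\big(W^{-1}\circ\gamma\circ g_N\circ W\circ R\big)^2.$$
Then $S(\mathbf 1)\le S\le S(\mathbf e)$. Near $\mathbf 1$, we have $S=R^2=m(z^2)/m(z)^2-1$, which satisfies (C2) by Example 1. This proves (c). ∎
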